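\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tw}{\tilde w}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\av}{av}

\title{SAAG-IV Revisited: Counterexamples and Short Convergence Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SAAG-IV is a biased stochastic gradient method for composite convex problems. Chauhan, Sharma and Dahiya state that it converges linearly, up to an additive constant, with or without strong convexity and for smooth or non-smooth regularizers. This result cannot be proved at full strength, because it is false in all four cases. With the step size used in their analysis, the method diverges on a one-dimensional strongly convex problem that satisfies all their assumptions. We give short proofs of two repairs. The first keeps the published inequality and contraction factors and adds hypotheses that hold for regularized logistic regression. The second covers all smooth convex losses at a smaller step size, with a linear rate under strong convexity and an $O(1/S)$ rate after $S$ epochs otherwise, each up to an explicit constant. Both come from one inequality that treats smooth and non-smooth regularizers together.
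\end{abstract}

\section{Introduction}
On a large training set, a learning algorithm can afford a full gradient only occasionally. Variance reduction methods therefore combine cheap mini-batch gradients with a full gradient stored at an older point. SAAG-IV \cite{CSD} does this with unequal weights, which makes its estimator biased. Its published analysis consists of seven lemmas and four separate calculations. This paper shows that the conclusion of that analysis needs correction, and proves corrected versions by a shorter route.

\subsection{Optimization Problem}
The problem under study is
\begin{equation}\label{eq:op}
\min_{w\in\R^d}\ F(w)=f(w)+g(w),\qquad f(w)=\frac1n\sum_{i=1}^n f_i(w),
\end{equation}
with smooth convex losses $f_i$ and a convex regularizer $g:\R^d\to\R$. Logistic regression, ridge regression and the lasso are examples.

\subsection{Solution Techniques for Optimization Problem}
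Proximal gradient descent solves \eqref{eq:op} using $\nabla f(x)$ at the current point $x$. SVRG \cite{JZ}, Prox-SVRG \cite{XZ} and VR-SGD \cite{Shang} replace it by an unbiased estimate built from a snap point $y$. The estimate of SAAG-IV instead has mean $\nabla f(x)+\theta\nabla f(y)$, with $\theta$ close to one. We therefore regard SAAG-IV as a stochastic method for $F+\theta f$ in which part of the gradient is delayed. Both the counterexamples and the proofs come from this view.

\subsection{Research Contributions}
\begin{enumerate}
\item[(a)] Theorems 1--4 of \cite{CSD} are shown to be false, whatever additive constant is allowed (Theorem~\ref{th:false}).
\item[(b)] Their inequality is proved with their contraction factors in all four cases, under additional hypotheses (Theorems~\ref{th:lipc} and~\ref{th:lipsc}). In the strongly convex cases the essential addition is that the losses are Lipschitz, and the proof takes a few lines.
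\item[(c)] For general losses and step sizes of order $1/(Lm)$, rates are derived from a single recursion (Theorem~\ref{th:gen}). The assumption that \cite{CSD} makes on the iterates is not needed.
\end{enumerate}

\section{Notations and Related Work}

\subsection{Notations}
The mini-batch size is $b$, an epoch has $m$ steps, and $n=mb$. We write $f_B=\frac1b\sum_{i\in B}f_i$. We fix a minimizer $w^*$ of $F$ and put $\Delta(w)=F(w)-F(w^*)$. The smoothness constant $L$, the strong convexity constant $\mu$ and the constant $c$ are those of Assumptions~\ref{as:1}--\ref{as:3} in the Appendix. For a parameter $\beta>0$, let
\[
\eta=\frac1{L\beta},\qquad \theta=\frac{m-1}{m},\qquad \tau=\frac{L\beta}{m\mu},\qquad
\alpha(b)=\frac{n-b}{b(n-1)},\qquad R=\E\|\nabla f_B(w^*)\|^2 .
\]

\subsection{Related Work}
The SAAG estimators were introduced in \cite{CDS}. The analysis in \cite{CSD} adapts those of \cite{XZ,Shang}, and we know of no other analysis of SAAG-IV. Biased relatives of SAGA and SVRG are studied in \cite{DLS,MG}, and \cite{ZHM} gives a short delay-based analysis of SAG and SAGA. In the mean of those estimators, the weights on current and stored gradients add up to one. For SAAG-IV they add up to $1+\theta$, so those results do not apply directly.

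The tools behind our positive results are known. Lemma~\ref{lem:step} is the standard inequality for an inexact proximal gradient step \cite{SLB,XZ}. The closest arguments to Lemma~\ref{lem:epoch} are those of Driggs, Liang and Sch\"onlieb \cite{DLS} and Feyzmahdavian and Johansson \cite{FJ}. From them we take the idea of paying for a stale gradient with squared step lengths, in a potential that combines distance and function value. Measuring the noise only at the optimum is also standard; see \cite{Khaled}. Theorem~\ref{th:lipc} uses Hajek's exponential moment argument \cite{Hajek}. All these steps are proved below.

\section{SAAG-IV Algorithm}\label{sec:alg}
The method starts at $w^1_0=\tw^0$. In step $k=0,\dots,m-1$ of epoch $s\ge1$, write $x=w^s_k$, $x^+=w^s_{k+1}$ and $y=\tw^{s-1}$. A set $B$ of $b$ indices is drawn uniformly, independently of the past, and
\begin{equation}\label{eq:v}
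v=\nabla f_B(x)-\frac1m\nabla f_B(y)+\nabla f(y)=\nabla f_B(x)+\frac1n\sum_{i\notin B}\nabla f_i(y).
\end{equation}
Thus $\E_Bv=\nabla f(x)+\theta\nabla f(y)$, where $\E_B$ averages over this draw only. The update is
\begin{align*}
\text{Option I (smooth $g$):}\quad & x^+=x-\eta\,(v+\nabla g(x)),\\
\text{Option II (any $g$):}\quad & x^+=\arg\min_u\Big\{g(u)+\tfrac1{2\eta}\|u-x+\eta v\|^2\Big\}.
\end{align*}
The epoch ends with $\tw^s=\frac1m\sum_{k=1}^m w^s_k$ and $w^{s+1}_0=w^s_m$. Absorbing a smooth regularizer into the $f_i$, as the proofs in \cite{CSD} do, is the case $g\equiv0$.

The experiments in \cite{CSD} choose the step by backtracking from $1$. The proofs there apply the three-point property with coefficient $L\beta$, which means the constant step $\eta=1/(L\beta)$. We use this step throughout, and comment on the line search after Theorem~\ref{th:false}.

\section{Analysis}
Theorem $j$ of \cite{CSD}, for $j=1,\dots,4$, asserts that
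\begin{equation}\label{eq:claim}
\E\,\Delta(\tw^s)\le C^s\Delta(\tw^0)+V
\end{equation}
with $C=C_j<1$ and a constant $V$. The regularizer is smooth for $j=1,2$, and $F$ is strongly convex for $j=2,4$. With
\[
a=\frac{4\alpha(b)}{\beta-1},\qquad a'=\frac{4(\alpha(b)+\theta^2)}{\beta-1},\qquad N=1-a-\frac{c(\theta-a)}m,
\]
the published factors are
\[
C_1=C_3=\frac{a'+ca/m}{1-a},\qquad
C_2=\frac{c\tau+a'-c\theta/m+a}{N},\qquad
C_4=\frac{c\tau+a'-c\theta/m+ca/m}{N}.
\]
Call $\beta>1$ \emph{admissible} for $C_j$ if the denominator of $C_j$ is positive and $C_j<1$.

\begin{theorem}[Counterexamples]\label{th:false}\leavevmode
\begin{enumerate}
\item[(a)] For every $m\ge2$ and either option, there are a problem and a starting point such that, for every $\beta\ge1$, Assumptions~\ref{as:1} and~\ref{as:3} hold with $c=2$ and $\Delta(\tw^s)\to\infty$.
\item[(b)] Fix $\beta_0\ge2$ and $b=1$. For every sufficiently large even $m$ there is a problem with $d=1$, $g\equiv0$ and $R=0$ such that, for all $\beta\in[2,\beta_0]$ and $\tw^0\ne0$, Assumptions~\ref{as:1}--\ref{as:3} hold with $L=2$, $\mu=\frac12$, $c=2$, and $\E\,\Delta(\tw^s)$ grows exponentially.
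\end{enumerate}
\end{theorem}

In (b) the two options coincide. For $\beta=41$ and $m\to\infty$, the factors $C_1,C_3,C_4$ tend to $2/9$ and $C_2$ tends to $1/3$. So \eqref{eq:claim} fails in all four cases, even if $V$ may depend on the starting point.

Asking only for \emph{some} admissible $\beta$ does not help. For $C_1$ and $C_3$ this is part (a). For $C_2$ and $C_4$, use (b) with $\beta_0=100$ and the smaller valid constant $\mu=400/m$, so that $c\tau=\beta/100$. Then $\beta=41$ is still admissible for large $m$, and every admissible $\beta$ lies in $[2,100]$ by \eqref{eq:adm} below.

With line search, \eqref{eq:claim} fails for every $V$ independent of $\tw^0$. Take $f_i=\lambda w^2/2$, $g\equiv0$ and $L=\mu=\lambda$, so that the $C_j$ do not depend on $\lambda$. Under any steps in $[0,1]$, an epoch changes the iterates by a factor $1+O(\lambda)$. For small $\lambda$, Assumption~\ref{as:3} then holds with $c=2$, and \eqref{eq:claim} fails at $s=1$ once $\tw^0$ is large.

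The next two theorems recover the published inequality. Each holds for both options.

\begin{theorem}[Convex problem, Lipschitz losses]\label{th:lipc}
Under Assumption~\ref{as:1}, suppose that the $f_i$ and $g$ are $G$-Lipschitz, $f$ is bounded below, and the set of minimizers of $F$ is bounded. Then $V=\sup_s\E\,\Delta(\tw^s)$ is finite for every $\beta>0$. In particular, \eqref{eq:claim} holds with $C=C_1=C_3$ for every admissible $\beta$.
\end{theorem}

\begin{theorem}[Strongly convex problem, Lipschitz losses]\label{th:lipsc}
Under Assumptions~\ref{as:1}--\ref{as:3}, suppose that the $f_i$ are $G$-Lipschitz. If $\beta\ge2$ and $c\tau<C<1$, then \eqref{eq:claim} holds with
\[
V=\frac{9G^2}{2\mu\,p(1-p)(1-C)},\qquad p=1-\frac{c\tau}{C}.
\]
For $m\ge2$ this includes $C=C_2$ and $C=C_4$, for every admissible $\beta$.
\end{theorem}

These cover the logistic loss, with $g$ an $l_1$ penalty in Theorem~\ref{th:lipc} and an $l_2$ or elastic net penalty in Theorem~\ref{th:lipsc}. In Theorem~\ref{th:lipc} the constant $V$ depends on $\tw^0$, so \eqref{eq:claim} expresses boundedness and not a rate. This is unavoidable: for $f_i=\sqrt{1+w^2}$ and $g\equiv0$, steps have length at most $2\eta$, so $\Delta(\tw^s)/\Delta(\tw^0)\to1$ as $\tw^0\to\infty$ for each fixed $s$.

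For general losses, Theorem~\ref{th:false}(b) shows that $\beta$ must grow with $m$. Linear growth is enough.

\begin{theorem}[General losses]\label{th:gen}
Under Assumption~\ref{as:1}, let $\beta\ge6m+5$ and use either option.
\begin{enumerate}
\item[(a)] If $f$ is bounded below, then
\[
\frac1S\sum_{s=1}^S\E\,\Delta(\tw^s)\le
\frac1S\Big(2\Delta(\tw^0)+\frac{L\beta}{2m}\|\tw^0-w^*\|^2\Big)
+\frac{3m\theta^2R}{L\beta}+\theta\big(f(w^*)-\inf f\big).
\]
\item[(b)] If Assumption~\ref{as:2} holds, then $\E\,\Delta(\tw^s)\le3\tau\,C^s\Delta(\tw^0)+V$, where
\[
C=1-\frac1{2m+4\tau+1},\qquad
V=\frac{2\theta^2}{1-C}\Big(\frac{3mR}{L\beta}+\frac{\|\nabla f(w^*)\|^2}{\mu}\Big).
\]
\end{enumerate}
\end{theorem}

Part (b) differs from \eqref{eq:claim} in its step size, its contraction factor and its prefactor. Its constant $V$ behaves as \cite{CSD} intended: it is independent of the starting point, and it vanishes if $b=n$ or $R=0$, since $\|\nabla f(w^*)\|^2\le R$. The last term in (a), and the last term of $V$ in (b), account for the shift from $F$ to $F+\theta f$. Both vanish when $g\equiv0$. The four theorems are proved in Appendix~\ref{app}.

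Two steps in the proofs of \cite{CSD} are invalid. In $\E_B\ip{v}{x^+-x}$ the estimator is replaced by its mean, although $x^+$ depends on $B$. Also, a difference of two inner products is bounded by the difference of their upper bounds. The second step is what removes the stale gradient from those calculations.

\section{Conclusion}
The bias of SAAG-IV changes the objective and introduces a delay, and the published convergence theorems fail as a result. Their inequality survives under the Lipschitz hypotheses of Theorems~\ref{th:lipc} and~\ref{th:lipsc}. For general strongly convex problems, linear convergence to a neighbourhood of the solution holds once $\beta\ge6m+5$. We have not determined the slowest growth of $\beta$ with $m$ that guarantees stability.

\appendix
\section{Proofs}\label{app}
The assumptions are those of \cite{CSD}, with the smoothness of $g$ under Option I made explicit and the customary condition $\mu\le L$ added.

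\begin{assumption}[Smoothness]\label{as:1}
Each $f_i$ is convex with $L$-Lipschitz gradient, $g$ is convex, and $F$ has a minimizer $w^*$. Under Option I, $\nabla g$ is also $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Strong Convexity]\label{as:2}
$F$ is $\mu$-strongly convex, with $0<\mu\le L$. In particular, $\Delta(w)\ge\frac\mu2\|w-w^*\|^2$.
\end{assumption}

\begin{assumption}[From \cite{Shang}]\label{as:3}
$\E\,\Delta(w^s_0)\le c\,\E\,\Delta(\tw^{s-1})$ for all $s\ge1$, where $0<c\le m$.
\end{assumption}

We quote one textbook fact \cite[Theorem 2.1.5]{Nes}: a convex function $h$ with $L$-Lipschitz gradient satisfies
\[
\tfrac1{2L}\|\nabla h(u)-\nabla h(w)\|^2\le h(u)-h(w)-\ip{\nabla h(w)}{u-w}\le\tfrac L2\|u-w\|^2 .
\]
Put $D(w)=f(w^*)-f(w)-\ip{\nabla f(w)}{w^*-w}\ge0$. The two inequalities give
\begin{gather}
\frac1n\sum_{i=1}^n\|\nabla f_i(w)-\nabla f_i(w^*)\|^2\le2LD(w),\label{eq:coco}\\
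f(u)-f(w^*)+D(w)\le\ip{\nabla f(w)}{u-w^*}+\tfrac L2\|u-w\|^2.\label{eq:three}
\end{gather}
For one step we use $x,x^+,y,v$ from Section~\ref{sec:alg}, together with
\[
\delta=x^+-x,\qquad T=\frac{\|x-w^*\|^2-\|x^+-w^*\|^2}{2\eta}.
\]
The lemmas need only Assumption~\ref{as:1}.

\begin{lemma}[One Step]\label{lem:step}
Under either option, and for every $u$,
\begin{align}
g(x^+)-g(u)&\le-\ip{v+\delta/\eta}{x^+-u}+\tfrac L2\|\delta\|^2,\label{eq:g}\\
\Delta(x^+)+D(x)&\le T+\Big(L-\frac1{2\eta}\Big)\|\delta\|^2-\ip{v-\nabla f(x)}{x^+-w^*}.\label{eq:step}
\end{align}
\end{lemma}
\begin{proof}
The vector $-(v+\delta/\eta)$ is a subgradient of $g$ at $x^+$ under Option II, and equals $\nabla g(x)$ under Option I. So \eqref{eq:g} follows from convexity, together with smoothness under Option I. For \eqref{eq:step}, add \eqref{eq:g} at $u=w^*$ to \eqref{eq:three} at $(u,w)=(x^+,x)$, and use $-\ip{\delta}{x^+-w^*}/\eta=T-\|\delta\|^2/(2\eta)$.
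\end{proof}

The remaining two lemmas are used only for Theorem~\ref{th:gen}. Let $q=\nabla f(w^*)$ and
\[
P(w)=\Delta(w)+\theta\big[f(w)-f(w^*)-\ip q{w-w^*}\big],\qquad e=v-(1+\theta)\nabla f(x)+\theta q .
\]
The function $P$ is convex. Since $-q\in\partial g(w^*)$, the bracket lies in $[0,\Delta(w)]$, so $\Delta\le P\le2\Delta$.

\begin{lemma}[Error Bound]\label{lem:var}
$\E_B\|e\|^2\le6L\big(D(x)+\theta D(y)\big)+3\theta^2R$.
\end{lemma}
\begin{proof}
Let $z_i(w)=\nabla f_i(w)-\nabla f_i(w^*)$, with average $z_B$ over $B$ and average $z$ over all $i$. By \eqref{eq:v},
\[
e=\big[z_B(x)-(1+\theta)z(x)\big]+\frac1n\sum_{i\notin B}z_i(y)+\theta\nabla f_B(w^*).
\]
The first term has second moment $\E_B\|z_B(x)\|^2-(1-\theta^2)\|z(x)\|^2\le2LD(x)$, by Jensen's inequality and \eqref{eq:coco}. The second has $\theta n$ summands, so its squared norm is at most $2L\theta D(y)$, by Cauchy--Schwarz and \eqref{eq:coco}. The third has second moment $\theta^2R$. Finally, $\|e\|^2$ is at most three times the sum of the three squared norms.
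\end{proof}

\begin{lemma}[One Epoch]\label{lem:epoch}
Put $Q_0=0$, $Q_s=\sum_{k=0}^{m-1}\|w^s_{k+1}-w^s_k\|^2$, $A_s=\frac1m\sum_{k=1}^mP(w^s_k)$ and
\[
\Phi_s=P(w^{s+1}_0)+\frac{\|w^{s+1}_0-w^*\|^2}{2m\eta}+LmQ_s .
\]
If $\beta\ge6m+5$, then for $s\ge1$,
\begin{equation}\label{eq:epoch}
\E\big[\Phi_s+A_s+LmQ_s+\theta\ip q{\tw^s-w^*}\big]\le\E\,\Phi_{s-1}+3m\eta\theta^2R .
\end{equation}
\end{lemma}
\begin{proof}
We have $v-\nabla f(x)=\theta\nabla f(y)+\xi$, where $\xi=e-\E_Be$. Add $\theta$ times \eqref{eq:three} at $(u,w)=(x^+,y)$ to \eqref{eq:step}; the inner products with $\nabla f(y)$ cancel. Since $\E_B\ip\xi{x-w^*}=0$, $-\ip\xi\delta\le\frac\eta2\|\xi\|^2+\frac1{2\eta}\|\delta\|^2$ and $\E_B\|\xi\|^2\le\E_B\|e\|^2$, we get
\begin{equation}\label{eq:I}
\begin{split}
&\E_B\big[P(x^+)+\theta\ip q{x^+-w^*}\big]+D(x)+\theta D(y)\\
&\qquad\le\E_B\big[T+\tfrac\eta2\|e\|^2+L\|\delta\|^2+\tfrac L2\|x^+-y\|^2\big].
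\end{split}
\end{equation}
Next, \eqref{eq:g} at $u=x$, the smoothness of $f$ and $\beta\ge6m+5$ give
\begin{equation}\label{eq:II}
P(x^+)-P(x)\le-\ip e\delta-\Big(\frac1\eta-\frac{3L}2\Big)\|\delta\|^2
\le\frac\eta2\|e\|^2-(3m+1)L\|\delta\|^2 .
\end{equation}
The point $y$ is an average of iterates that precede $x^+$ by at most $2m$ steps, all taken in epochs $s-1$ and $s$. Hence $\|x^+-y\|^2\le2m(Q_{s-1}+Q_s)$.

Add $m$ times \eqref{eq:II} to \eqref{eq:I}. By Lemma~\ref{lem:var} and $6Lm\eta\le1$, the terms in $e$ total at most
\[
m\eta\,\E_B\|e\|^2\le D(x)+\theta D(y)+3m\eta\theta^2R,
\]
so the $D$ terms cancel. The coefficient of $\|\delta\|^2$ is at most $-3m^2L$. Now average over the epoch and take expectations. The terms $T$ and $P(x^+)-P(x)$ telescope, and the remaining squared lengths contribute at most $LmQ_{s-1}-2LmQ_s$. This is \eqref{eq:epoch}.
\end{proof}

\medskip\noindent\textbf{Proof of Theorem~\ref{th:false}} (Counterexamples)
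\begin{proof}[Part (a)]
Take $d=1$, $L=2$ and $f_i(w)=-w$. Let $g(w)=\frac54\sqrt{1+w^2}$ under Option I and $g(w)=\frac54|w|$ under Option II. Then $F(w)\ge|w|/4$, so $F$ has a minimizer, and $F(w^*)\le\frac54$. Since $v=-(1+\theta)\in[-2,-\frac32]$, each step increases the iterate by an amount in $[\eta/4,13\eta/4]\subset(0,2)$. Thus $\Delta(\tw^s)\to\infty$. As $F$ is $\frac94$-Lipschitz, $\Delta(w_0^s)\le\Delta(\tw^{s-1})+5m$. If $\tw^0\ge20m+5$, then $\Delta(\tw^{s-1})\ge5m$ for all $s$, so Assumption~\ref{as:3} holds with $c=2$.
\end{proof}

\begin{proof}[Part (b)]
The idea is that a long epoch drives the average of $f'(w^s_k)$ to $-f'(y)$, up to a relative error $O(1/m)$. The next epoch uses $f'$ at the average point instead. That value is larger in magnitude wherever $|f'|$ is strictly concave and the iterates fluctuate.

\emph{Construction.} Choose smooth $10$-periodic functions $\varphi:\R\to\R$ and $\psi:\R\to[0,1]$ with
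\[
\varphi'=-1\text{ on }[0,9],\qquad \psi=1\text{ on }[1.5,7.5],\qquad \psi=0\text{ on }[8,11].
\]
Let $t(w)=\ln w$ for $w>0$ and $t(w)=5+\ln|w|$ for $w<0$, read modulo $10$. Define $C^1$ functions $f,f_+,f_-$, vanishing at $0$ together with their derivatives, by
\[
f''(w)=1+\rho\,\varphi(t(w)),\qquad f'_\pm(w)=f'(w)\pm\rho\,w\,\psi(t(w))\qquad(w\ne0).
\]
Fix $\rho>0$ so small that $|f_\pm''-1|\le\varepsilon:=10^{-3}$ away from $0$. Let half of the $f_i$ equal $f_+$ and half equal $f_-$. Assumptions~\ref{as:1} and~\ref{as:2} hold with $L=2$ and $\mu=\frac12$, and $w^*=0$, $R=0$. Below, $m$ is large, and implied constants depend only on $\beta_0$ and these fixed functions.

\emph{Location of the iterates.} Condition on the start of an epoch. Let $x_0,\dots,x_m$ be its iterates, $v_k$ its estimators, $y$ its snap point and $y^+$ the next snap point. Assume that $r=|y|>0$ and $|x_0|\le1.1r$, as is true in the first epoch. From $|f_\pm'(w)-w|\le\varepsilon|w|$ we get $|v_k-(x_k+y)|\le\varepsilon|x_k+y|+3\varepsilon r$. Therefore
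\[
|x_{k+1}+y|\le(1-\eta/2)|x_k+y|+3\eta\varepsilon r,
\quad\text{and so}\quad |x_k+y|\le3r(1-\eta/2)^k+6\varepsilon r .
\]
Hence there is $k_0=k_0(\beta_0)$ with $|x_k+y|\le7\varepsilon r$ for all $k\ge k_0$. Let $\av$ denote the average over $k_0\le k\le m$, and put $\bar x=\av x_k$. Then $y^+=\bar x+O(r/m)$. So $y^+$ and all $x_k$ with $k\ge k_0$ lie in
\[
J=\{w:|w+y|\le r/100\}.
\]
In particular $y^+\ne0$ and $|x_m|\le1.1|y^+|$, so our assumption persists on every sample path. Since $|f(w)-w^2/2|\le\varepsilon w^2/2$, it implies Assumption~\ref{as:3} with $c=2$.

\emph{Effect of one epoch.} We have $\frac1m\sum_{k<m}v_k=(x_0-x_m)/(m\eta)=O(r/m)$. Taking expectations gives $\E\av f'(x_k)=-f'(y)+O(r/m)$. On $J$ the sign of $f'$ is that of $-y$, so
\begin{equation}\label{eq:gap}
\E|f'(y^+)|=|f'(y)|+\E\,\Gamma+O(r/m),\qquad \Gamma=|f'(\bar x)|-\av|f'(x_k)| .
\end{equation}
Call $t_0=t(-y)$ the phase of the epoch. On $J$, the function $t$ stays within $0.02$ of $t_0$.

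Suppose first that $t_0\in[8.5,10.5]$. Then $\psi\circ t=0$ on $J$. For $k\ge k_0$, each step applies the $(1-\eta/2)$-contraction $w\mapsto w-\eta(f'(w)+f'(y))$ with error $O(r/m)$. Its fixed point $x^\circ=O(r)$ therefore satisfies $|x_k-x^\circ|\le(1-\eta/2)^{k-k_0}O(r)+O(r/m)$. So $\av|x_k-x^\circ|=O(r/m)$, and $\Gamma=O(r/m)$.

Otherwise $t_0\in[0.5,8.5]$. Then the second derivative of $|f'|$ on $J$ is $-\rho/|w|\le-\rho/(2r)$, so
\[
\Gamma\ge\frac{\rho}{4r}\av(x_k-\bar x)^2\ge0 .
\]
Call the epoch \emph{noisy} if $t_0\in[1.75,7.25]$. In that case $\psi\circ t=1$ on $J$. For $k\ge k_0$, the estimator $v_k$ then differs from its conditional mean by $\pm\rho\,(x_k-y\psi(t(y))/m)$, so $\E(x_{k+1}-x_k)^2\ge(\eta\rho r/2)^2$. Since
\[
\sum_{k=k_0}^{m-1}(x_{k+1}-x_k)^2\le4\sum_{k=k_0}^m(x_k-\bar x)^2,
\]
we obtain $\E\,\Gamma\ge\eta^2\rho^3r/128$.

\emph{Growth.} Note that $r/2\le|f'(y)|\le2r$. By \eqref{eq:gap}, every epoch multiplies $|f'(y)|$ in conditional expectation by at least $1-O(1/m)$. A noisy epoch multiplies it by at least $1+\gamma-O(1/m)$, where $\gamma=\rho^3/(1024\beta_0^2)$. Because $y^+\in J$, the next phase is within $0.02$ of $t_0+5$. So if an epoch is not noisy, the next one is noisy on every sample path. For large $m$ it follows that
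\[
\E|f'(\tw^{s+2})|\ge(1+\gamma/2)\,\E|f'(\tw^s)|\qquad(s\ge0).
\]
Finally, $\E\,\Delta(\tw^s)\ge\frac14\E|f'(\tw^s)|^2\ge\frac14\big(\E|f'(\tw^s)|\big)^2$.
\end{proof}

\medskip\noindent\textbf{Proof of Theorem~\ref{th:lipc}} (Convex problem, Lipschitz losses)
\begin{proof}
Here $\|v\|\le2G$, $\|\delta\|\le M:=3\eta G$ and $\|x-y\|\le2mM$. By convexity,
\[
\E_B\ip{v-\nabla f(x)}{x-w^*}=\theta\ip{\nabla f(y)}{x-w^*}\ge\theta\big(\inf f-f(w^*)\big)-2mMG .
\]
Put $r=\|x-w^*\|$ and $r^+=\|x^+-w^*\|$. In \eqref{eq:step}, replacing $x^+$ by $x$ in $\Delta$ and in the inner product costs a bounded amount. Hence
\[
\E_B(r^+)^2\le r^2-2\eta\Delta(x)+O(1),
\]
uniformly over all steps. Since $F$ is convex with a bounded set of minimizers, $\Delta(x)$ is at least a positive multiple of $r$ for large $r$. By Jensen's inequality, there are $r_0$ and $\kappa\in(0,M]$ such that $\E_Br^+\le r-\kappa$ whenever $r\ge r_0$.

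Let $\lambda=\kappa/(2M^2)$. Using $|r^+-r|\le M$, and $\exp(u)\le1+u+u^2$ for $|u|\le1$, we get at every step
\[
\E_B\exp(\lambda r^+)\le(1-\lambda\kappa/2)\exp(\lambda r)+\exp(\lambda(r_0+M)).
\]
So $\E\exp(\lambda r)$ stays bounded, and hence so does $\E\,r$. Since $\Delta(x)\le2Gr$ and $\Delta$ is convex, $\E\,\Delta(\tw^s)$ is bounded.
\end{proof}

\medskip\noindent\textbf{Proof of Theorem~\ref{th:lipsc}} (Strongly convex problem, Lipschitz losses)
\begin{proof}
We have $\|v-\nabla f(x)\|\le3G$ and $\beta\ge2$. So \eqref{eq:step}, Young's inequality and Assumption~\ref{as:2} give
\[
\Delta(x^+)\le T+3G\|x^+-w^*\|\le T+p\,\Delta(x^+)+\frac{9G^2}{2p\mu}.
\]
Averaging over the epoch, and using convexity and Assumption~\ref{as:2},
\[
(1-p)\,\Delta(\tw^s)\le\frac{\|w^s_0-w^*\|^2}{2m\eta}+\frac{9G^2}{2p\mu}\le\tau\,\Delta(w^s_0)+\frac{9G^2}{2p\mu}.
\]
By Assumption~\ref{as:3}, $\E\,\Delta(\tw^s)\le C\,\E\,\Delta(\tw^{s-1})+(1-C)V$, which yields \eqref{eq:claim}.

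It remains to check the published factors. For $m\ge2$ and $j\in\{2,4\}$, we show that
\begin{equation}\label{eq:adm}
\beta\text{ admissible for }C_j\quad\Longrightarrow\quad\beta>2\ \text{ and }\ c\tau<C_j<1 .
\end{equation}
Since $c\le m$ and $\mu\le L$, we have $0<N\le1$ and $\tau\ge\beta/m$. Thus
\[
1>C_j\ge c\tau+a'-c\theta/m\ge c(\beta-1)/m+a' .
\]
Also $a'\ge2\theta/(\beta-1)\ge1/(\beta-1)$, because $\theta\ge\frac12$. It follows that $\beta>2$ and $c\theta/m<\theta/(\beta-1)<a'$, so $C_j>c\tau$.
\end{proof}

\medskip\noindent\textbf{Proof of Theorem~\ref{th:gen}} (General losses)
\begin{proof}[Part (a)]
Since $A_s\ge P(\tw^s)$,
\[
A_s+\theta\ip q{\tw^s-w^*}\ge\Delta(\tw^s)+\theta\big(f(\tw^s)-f(w^*)\big)\ge\Delta(\tw^s)-\theta\big(f(w^*)-\inf f\big).
\]
Sum \eqref{eq:epoch} over $s=1,\dots,S$, and use $\Phi_S\ge0$ and $P(\tw^0)\le2\Delta(\tw^0)$.
\end{proof}

\begin{proof}[Part (b)]
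Put $K=2m+4\tau$, so that $C=K/(K+1)$, and let $\nu=\theta^2(3m\eta R+\|q\|^2/\mu)$. From $\frac\mu2\|\tw^s-w^*\|^2\le\Delta(\tw^s)\le A_s$ and Young's inequality,
\[
-\theta\ip q{\tw^s-w^*}\le A_s/2+\theta^2\|q\|^2/\mu .
\]
So \eqref{eq:epoch} gives
\begin{equation}\label{eq:sc}
\E\big[\Phi_s+A_s/2+LmQ_s\big]\le\E\,\Phi_{s-1}+\nu .
\end{equation}
We also have $P(w^s_m)\le mA_s$ and $\|w^s_m-w^*\|^2\le2\|\tw^s-w^*\|^2+2mQ_s$. With $\beta/m\le\tau$, these give
\[
\Phi_s\le(m+2\tau)A_s+(1+\tau)LmQ_s\le K\big(A_s/2+LmQ_s\big).
\]
Therefore $\E\,\Phi_s\le C(\E\,\Phi_{s-1}+\nu)$, and so $\E\,\Phi_s\le C^s\Phi_0+K\nu$. Using \eqref{eq:sc} once more,
\[
\E\,\Delta(\tw^s)\le\E A_s\le2C^{s-1}\Phi_0+2(K+1)\nu=2C^{s-1}\Phi_0+V .
\]
Finally, $\Phi_0\le(2+\tau)\Delta(\tw^0)$, and $2(2+\tau)/C\le3\tau$ because $\tau\ge6$ and $K\ge26$.
\end{proof}

\end{document}
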